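# Inner Product Aware Quantization with Random Quantization Sets: Near-Optimal Variance for Every Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive quantizer stores a vector $w\in\mathbb R^d$ as a set $Q$ of $s$ values and one index per coordinate. White and Singal showed how to choose $Q$ to minimize the worst-case variance of an inner product, and proved that independent rounding is optimal once $Q$ is fixed. Since $Q$ is stored anyway, it can also be drawn at random, at no cost to the decoder. We ask how small the worst-case variance can then be.

We determine the answer up to a universal constant for every $w$ and $s$, and attain it in $O(d\log d)$ time without extra quantization values. The gain over the best fixed set is unbounded for every $s\ge3$. A fixed set of $2s-2$ values catches up to within a constant factor, while $2s-3$ values do not suffice. If the rounding must be unbiased conditionally on $Q$, the optimum equals the average directional variance of the hardest input distribution, and the supremum of the gain is exactly $\lfloor s/2\rfloor$.

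## 1 Introduction

Quantized vectors, such as network weights and search embeddings, are mostly used in inner products with inputs that are unknown at compression time. For a random vector $\widehat{\mathbf w}$ with mean $w$, a natural measure of error is therefore
$$\mathsf{DV}(\widehat{\mathbf w})\triangleq\max_{\|x\|_2\le1}\operatorname{Var}[\langle\widehat{\mathbf w},x\rangle].$$

White and Singal [WS26] define the *maximum directional variance* $\mathsf{MDV}(w,s)$ as the least value of $\mathsf{DV}$ obtained by fixing a set $Q$ of at most $s$ values and rounding each coordinate independently to one of its two neighbors in $Q$. They give a fast $(1+\varepsilon)$-approximation. They also prove that no other unbiased distribution on $Q^d$ does better, so $\mathsf{MDV}$ is the optimum over all schemes with a fixed set.

The storage format, however, does not require a fixed set. The decoder reads $Q$ and the indices, and need not know how $Q$ was chosen. This leads to the following objective.

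**Definition 1.1 (Randomized Directional Variance, $\mathsf{RDV}$).** An *$s$-scheme* for $w$ is a random vector $\widehat{\mathbf w}$ with mean $w$ that always has at most $s$ distinct entries. We define
$$\mathsf{RDV}(w,s)\triangleq\inf\{\mathsf{DV}(\widehat{\mathbf w}):\widehat{\mathbf w}\text{ is an $s$-scheme for }w\}.$$

Four coordinates already separate the two objectives. Let $w=(0,\varepsilon,1,1+\varepsilon)$ with $\varepsilon<1/4$, and let $s=3$. Every fixed set has cost at least $\varepsilon/8$ (Appendix E). But both vectors
$$w\pm\tfrac{\varepsilon}{2}(1,-1,-1,1)$$
have three distinct entries, and choosing between them with a fair coin has cost $\varepsilon^2$.

Our main result is an explicit formula for $\mathsf{RDV}(w,s)$ up to a universal constant, with a matching algorithm (Theorems 3.3 and 3.4). The lower bound allows arbitrary correlations and arbitrary placement of the quantization values.

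The scheme in the example is biased conditionally on $Q$. To measure how much this matters, we use the average-case objective $\mathsf{ADV}_{\mathcal X}$ of [WS26], recalled below.

**Definition 1.2 (Hardest-Distribution Directional Variance, $\mathsf{HDV}$).** We define $\mathsf{HDV}(w,s)\triangleq\max_{\mathcal X}\mathsf{ADV}_{\mathcal X}(w,s)$, where $\mathcal X$ ranges over distributions on unit vectors.

We show that $\mathsf{HDV}$ is the optimum over conditionally unbiased schemes, and we find its exact worst-case ratio to $\mathsf{MDV}$ (Theorem 3.6).

### 1.1 Preliminaries

Throughout, $s\ge2$ and $w_1\le\dots\le w_d$. Runtimes include sorting unless stated otherwise. They charge unit cost for real arithmetic, square roots and biased coin flips.

**Standard Stochastic Quantization.** A finite set $Q$ *covers* a vector $u$ if $\min Q\le u_i\le\max Q$ for all $i$. Let $u_i^\downarrow\le u_i\le u_i^\uparrow$ be the nearest points of $Q$ on each side. The distribution $\mathcal D^{\mathsf{SSQ}}(u,Q)$ rounds each $u_i$ to one of these points, independently and without bias. Coordinate $i$ then has variance
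$$\mathsf{VarSSQ}(u_i,Q)=(u_i-u_i^\downarrow)(u_i^\uparrow-u_i).$$
This is at most $(u_i-a)(b-u_i)$ for any $a,b\in Q$ with $a\le u_i\le b$.

As shown in [WS26], every $Q$-valued random variable $Y$ with mean $y$ satisfies
$$\operatorname{Var}[Y]\ge\mathsf{VarSSQ}(y,Q).\tag{1}$$
To see this, take expectations in $(Y-y^\downarrow)(Y-y^\uparrow)\ge0$.

If $(\mathbf u,\mathbf Q)$ is random and $\widehat{\mathbf w}\sim\mathcal D^{\mathsf{SSQ}}(\mathbf u,\mathbf Q)$, the law of total variance gives
$$\operatorname{Var}[\langle\widehat{\mathbf w},x\rangle]=\operatorname{Var}[\langle\mathbf u,x\rangle]+\sum_i x_i^2\,\mathbb E[\mathsf{VarSSQ}(\mathbf u_i,\mathbf Q)].\tag{2}$$

**Properties of $\mathsf{MDV}$ and $\mathsf{ADV}$.** Let $Q$ range over sets of at most $s$ points that cover $w$, and let $\lambda_i=\mathbb E_{\mathbf x\sim\mathcal X}[\mathbf x_i^2]$. The objectives of [WS26] are
$$\mathsf{MDV}(w,s)=\min_Q\max_i\mathsf{VarSSQ}(w_i,Q),\qquad \mathsf{ADV}_{\mathcal X}(w,s)=\min_Q\sum_i\lambda_i\mathsf{VarSSQ}(w_i,Q).$$
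In Definition 1.2, $\lambda$ ranges over all probability vectors.

## 2 Background and Motivation

Adaptive stochastic quantization was developed for mean-squared error with a fixed set [ZLK+17, BBMV24]. Later work lowers this error using randomness shared with the decoder [BBMV25], or meets an entropy budget by time-sharing between two quantizers [BBMV26]. Randomly shifted grids are classical [GS93], and recent quantizers combine dithering with a random Hadamard transform to control inner product error [FIK+26, LMW26]. These transform methods do not fit the quantization values to the vector. To our knowledge, the instance-wise problem of Definition 1.1 has not been studied.

Our construction borrows from two other areas. Keeping a component with some probability and rescaling it is the basis of unbiased sparsification, where optimal schemes are known for squared error and related divergences [WSC+18, BCC+24]. Consolidating points at separated centers and then randomly closing some of them comes from LP rounding for $k$-median [CGTS02]. Random sets of centers with per-point guarantees are studied in [HLP+19].

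The difficulty here is that the two sources of error in (2) scale differently. Independent rounding pays only for its worst coordinate, but its cost grows with the distance to a second quantization value. A common random deformation needs no second value nearby, but it pays for the squared norm of the whole displacement. Our scheme uses both within a single cluster of coordinates.

The gain is largest for clustered vectors. For example, add a generic perturbation of size $\varepsilon$ to a ternary vector in which each value occurs at least twice, and store the result with two bits per coordinate. The argument for Theorem 3.5(b) gives $\mathsf{MDV}=\Omega(\varepsilon)$ and $\mathsf{RDV}=O(\varepsilon^2)$ as $\varepsilon\to0$ with $d$ fixed.

## 3 Theoretical Results

### 3.1 Characterizing $\mathsf{RDV}$

We define a fractional count $T(w)$ of the values needed for variance of order one. The coordinates are split into blocks. Each block will be either *closed*, using one value, or *open*, using two.

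**Definition 3.1 (Closing Probability).** For a nonempty $B\subseteq[d]$ and $t\ge0$, let
$$\Phi_B(t)\triangleq\min_{J\text{ a closed interval of length }t}\ \sum_{i\in B}\operatorname{dist}(w_i,J)^2 .$$
This function is continuous and nonincreasing. So for $h>0$, a unique $t>0$ solves $ht=1+\Phi_B(t)$. We set $\rho(B,h)\triangleq1/(ht)\in(0,1]$.

Informally, $\rho(B,h)$ is how often $B$ can afford to be closed when another value is available at distance about $h$.

**Definition 3.2 (Blocks and the Count $T$).** Let $a_1=w_1$, and let $a_{j+1}$ be the smallest entry that is at least $a_j+1$, for as long as one exists. This gives *anchors* $a_1<\dots<a_k$ and *cells* $C_j=\{i:a_j\le w_i<a_j+1\}$.

Let $\omega_j<1$ be the diameter of the entries in $C_j$. For $1\le j<k$, *gap* $j$ has length $g_j=a_{j+1}-a_j\ge1$. Put $g_0=g_k=\infty$ and
$$M_j=\min\{g_{j-1},g_j\},\qquad G_j=\min\{g_{j-1},g_{j+1}\}.$$
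Cell $j$ is *narrow* if $\omega_jM_j\le4$ and *wide* otherwise. If $k=1$, or if $k=2$ and both cells are narrow, we call $w$ *trivial* and set $T(w)=2$.

Otherwise, call gap $j$ *low* if $g_j\le2G_j$. A low gap between two narrow cells is a *candidate*. For a candidate, $G_j$ is finite, and we put
$$\sigma_j=\min\Big\{\rho(C_j\cup C_{j+1},G_j),\ \frac1{2g_j^2}\Big\}.$$
Let $\mathcal P$ be the set of odd-indexed candidates or the set of even-indexed candidates, whichever has the larger sum of $\sigma_j$. The following *blocks* partition $[d]$.

| Block $B$ | $h_B$ | $r_B$ |
|---|---|---|
| a *pair* $C_j\cup C_{j+1}$ with $j\in\mathcal P$ | $G_j$ | $\sigma_j$ |
| a wide cell $C_j$ | $M_j$ | $\rho(C_j,M_j)$ |
| a narrow cell $C_j$ in no pair (a *narrow block*) | $M_j$ | $1$ |

In each case $h_B$ is the length of the shorter gap bordering $B$. Finally,
$$T(w)\triangleq\sum_B(2-r_B).$$

**Theorem 3.3.** *Let $w\in\mathbb R^d$, $s\ge2$ and $v>0$.*

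*(a) If $T(w/\sqrt v)\le s$, then $w$ has an $s$-scheme with $\mathsf{DV}\le27v$.*

*(b) If $T(w/\sqrt v)>s$, then every random vector with mean $w$ and $\mathsf{DV}\le v/400$ has more than $s$ distinct entries in expectation.*

*Consequently, $v^*=\inf\{v>0:T(w/\sqrt v)\le s\}$ satisfies $v^*/400\le\mathsf{RDV}(w,s)\le27v^*$.*

For (a), a closed block is clipped to a short interval and rounded with the help of a neighboring block. An open block is stretched just enough to cancel the bias from clipping (Appendix B).

For (b), we show that any scheme that often has only one value near a cluster must, on average, clip the cluster in the same way (Appendix C). We cannot afford to lose even one value in the count: if $w$ has $s+1$ distinct entries, one more value reduces the optimum to zero. A charging argument moves every loss into the constant in the variance.

### 3.2 Algorithms for $\mathsf{RDV}$

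**Theorem 3.4.** *There is an algorithm that, given $w\in\mathbb R^d$ and $s\ge2$, runs in time $O(d\log d)$ and outputs a sample from an $s$-scheme $\widehat{\mathbf w}$ with*
$$\mathsf{DV}(\widehat{\mathbf w})\le K\cdot\mathsf{RDV}(w,s),$$
*where $K=21600$.*

The algorithm searches for $v$ in Theorem 3.3. It is warm-started by the product of the $(s-1)$st and $s$th largest spacings of $w$, which approximates $\mathsf{RDV}$ within a factor polynomial in $d$. See Appendix D.

### 3.3 Comparing $\mathsf{RDV}$ with $\mathsf{MDV}$

A random set is worth up to one bit per coordinate, and we can identify the exact number of values.

**Theorem 3.5.**

*(a) For all $w$ and $s\ge2$, $\mathsf{MDV}(w,2s-2)\le K\cdot\mathsf{RDV}(w,s)$.*

*(b) For every $s\ge3$, the ratio $\mathsf{MDV}(w,2s-3)/\mathsf{RDV}(w,s)$ is unbounded over $w\in\mathbb R^{2s-2}$. Hence so is $\mathsf{MDV}(w,s)/\mathsf{RDV}(w,s)$.*

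*(c) For all $w$, $\mathsf{MDV}(w,2)\le\frac32\mathsf{RDV}(w,2)$, with equality at $w=(-1,0,1)$.*

The proof is in Appendix E.

### 3.4 Conditionally Unbiased Schemes

A random pair $(\mathbf Q,\widehat{\mathbf w})$ with $|\mathbf Q|\le s$ and $\widehat{\mathbf w}\in\mathbf Q^d$ is *conditionally unbiased* if $\mathbb E[\widehat{\mathbf w}\mid\mathbf Q]=w$. Let $w^{(m)}\in\mathbb R^{md}$ consist of $m$ copies of $w$.

**Theorem 3.6.** *For all $w$ and $s\ge2$:*

*(a) The least $\mathsf{DV}$ of a conditionally unbiased scheme is $\mathsf{HDV}(w,s)$.*

*(b) $\lim_{m\to\infty}\mathsf{RDV}(w^{(m)},s)=\mathsf{HDV}(w,s)$.*

*(c) $\mathsf{HDV}(w,s)\le\mathsf{MDV}(w,s)\le\lfloor s/2\rfloor\,\mathsf{HDV}(w,s)$, and the factor $\lfloor s/2\rfloor$ is best possible for every $s$.*

Thus conditional bias is necessary for any guarantee like Theorem 3.4. For (c), we turn a failed run of the greedy algorithm of [WS26] into a hard input distribution. See Appendix F.

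## 4 Discussion

**Limitations.**

- The constant $K$ is large and has not been optimized. We report no experiments.
- The guarantees concern variance. A block that is rarely open is stretched far when it opens, so the error can have heavy tails.
- The lower bound concerns the format of $s$ values and $d$ indices. It does not cover decoders that use rotations or shared randomness.

**Future Work.**

- Does $\mathsf{RDV}$ admit a polynomial-time $(1+\varepsilon)$-approximation?
- What is the best constant in Theorem 3.5(a) for $s\ge3$?

## A Technical Preliminaries

### A.1 Closing Probabilities

The *hull* of $B$ is $[\min_{i\in B}w_i,\max_{i\in B}w_i]$, and $\operatorname{diam}B$ is its length.

**Lemma A.1.** *Let $h>0$ and $r\in(0,1]$.*

1. *$r\le\rho(B,h)$ if and only if $r\,\Phi_B(1/(rh))\le1-r$.*
2. *$\rho(B,h)\ge\min\{1,1/(h\operatorname{diam}B)\}$.*
3. *$\Phi_B(t)\ge(\operatorname{diam}B-t)^2/2$ for $t\le\operatorname{diam}B$.*
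4. *For sorted entries, $\rho(B,h)$ and an optimal interval of any given length can be found in time $O(|B|)$.*

*Proof.* Put $t'=1/(rh)$. Since $ht-\Phi_B(t)$ is strictly increasing, $r\le\rho(B,h)$ holds exactly when $ht'\ge1+\Phi_B(t')$. This is item 1. Item 2 follows because $\Phi_B$ vanishes on $[\operatorname{diam}B,\infty)$. For item 3, the distances from the two extreme entries to $J$ sum to at least $\operatorname{diam}B-t$.

For item 4, convexity shows that $[\alpha,\beta]$ is optimal for its length exactly when
$$\sum_{i\in B}(\alpha-w_i)_+=\sum_{i\in B}(w_i-\beta)_+ .$$
As this common value grows from zero, $\alpha$ and $\beta$ move inward from the ends of the hull until they meet. They move linearly except when passing an entry. A two-pointer sweep with running sums therefore lists the $O(|B|)$ quadratic pieces of $\Phi_B$ and the corresponding intervals. On each piece, the equation $ht=1+\Phi_B(t)$ has degree at most two. ∎

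### A.2 Dependent Rounding

**Lemma A.2 ([DT98, Sri01]).** *Given $r\in[0,1]^n$ with integer sum, one can sample $\xi\in\{0,1\}^n$ in time $O(n)$ such that $\mathbb E\xi=r$, $\sum_a\xi_a=\sum_ar_a$ always, and $\operatorname{Cov}(\xi_a,\xi_b)\le0$ for $a\ne b$.*

**Corollary A.3.** *Given any $r\in[0,1]^n$, one can sample $\xi\in\{0,1\}^n$ in time $O(n)$ such that $\mathbb E\xi=r$, $\sum_a\xi_a>\sum_ar_a-1$ always, and for all $c\in\mathbb R^n$,*
$$\operatorname{Var}\Big[\sum_ac_a\xi_a\Big]\le2\sum_ac_a^2r_a(1-r_a).$$

*Proof.* Add a coordinate $r_0\in[0,1)$ that makes the sum an integer, put $c_0=0$, and apply Lemma A.2. The bound on the sum follows from $\xi_0-r_0<1$. The covariance matrix $\Sigma$ has zero row sums and nonpositive off-diagonal entries, so
$$c^\top\Sigma c=\sum_{a<b}|\Sigma_{ab}|(c_a-c_b)^2\le2\sum_ac_a^2\Sigma_{aa}.\qquad∎$$

## B The Block Scheme

We prove Theorem 3.3(a). By scaling, assume $v=1$.

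If $w$ is trivial, use the fixed set $\{w_1,w_d\}$. Each variance is at most $1/4$ if $k=1$. If $k=2$, a coordinate in cell $j$ has variance at most $\omega_j(g_1+1)\le5$. From now on, assume $w$ is nontrivial.

For a narrow block, let $J_B$ be its hull. For any other block, put $t=1/(r_Bh_B)$. Let $J_B$ be the hull if $t\ge\operatorname{diam}B$, and otherwise an interval attaining $\Phi_B(t)$. We can take this interval inside the hull, since sliding it inside increases no distance.

For $i\in B$, let $e_i$ be $w_i$ minus the nearest point of $J_B$. Write $e_B$ for the vector of these residuals, extended by zero outside $B$. Narrow blocks have $e_B=0$. For all other blocks, Lemma A.1(1) gives
$$r_B\,|J_B|\,h_B\le1,\qquad r_B\|e_B\|_2^2\le1-r_B.\tag{3}$$
These blocks have $r_B<1$, because a pair has $r_B\le1/2$ and a wide cell has $\Phi_B(1/h_B)>0$.

> **Algorithm 1: Block Scheme**
>
> **Input:** a nontrivial $w$ with $T(w)\le s$. **Output:** $\mathbf Q$ and $\widehat{\mathbf w}\in\mathbf Q^d$.
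>
> 1. Sample $(\xi_B)$ with means $(r_B)$ by Corollary A.3. Block $B$ is closed if $\xi_B=1$ and open otherwise.
> 2. For each closed $B$, set $\mathbf u_i=w_i-e_i$ for $i\in B$. If the gap to the right of $B$ has length $h_B$, add the left endpoint of $J_B$ to $\mathbf Q$. Otherwise add its right endpoint.
> 3. For each open $B$, set $\mathbf u_i=w_i+\frac{r_B}{1-r_B}e_i$ for $i\in B$. Add $\min_{i\in B}\mathbf u_i$ and $\max_{i\in B}\mathbf u_i$ to $\mathbf Q$.
> 4. Return $\mathbf Q$ and $\widehat{\mathbf w}\sim\mathcal D^{\mathsf{SSQ}}(\mathbf u,\mathbf Q)$.

**Lemma B.1.** *We always have $|\mathbf Q|\le s$. Moreover, $\mathbb E\mathbf u=w$ and $\mathsf{DV}(\mathbf u)\le2$.*

*Proof.* First, $|\mathbf Q|\le\sum_B(2-\xi_B)<T(w)+1\le s+1$. Next,
$$\mathbf u=w+\sum_{B:\,r_B<1}\frac{r_B-\xi_B}{1-r_B}\,e_B,$$
so $\mathbb E\mathbf u=w$. Corollary A.3, Cauchy–Schwarz and (3) give
$$\operatorname{Var}[\langle\mathbf u,x\rangle]\le2\sum_{B:\,r_B<1}\frac{r_B}{1-r_B}\langle e_B,x\rangle^2\le2\sum_B\sum_{i\in B}x_i^2=2\|x\|_2^2.\qquad∎$$

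**Lemma B.2.** *If $B$ is open and $i\in B$, then $|\mathbf u_i-w_i|\le\sqrt{r_B/(1-r_B)}\le h_B$.*

*Proof.* The first inequality follows from (3). The second is clear if $r_B\le1/2$, since $h_B\ge1$. Otherwise $B$ is a wide cell, so $\operatorname{diam}B>4/h_B$, while $t=1/(r_Bh_B)<2/h_B$. By Definition 3.1 and Lemma A.1(3),
$$(1-r_B)/r_B=\Phi_B(t)\ge2/h_B^2.\qquad∎$$

**Lemma B.3.** *The set $\mathbf Q$ always covers $\mathbf u$, and $\mathbb E[\mathsf{VarSSQ}(\mathbf u_i,\mathbf Q)]\le25$ for every $i$.*

*Proof.* Let $i\in B$, and write $r=r_B$ and $h=h_B$. We bound the contributions of the closed and open states separately.

*Closed state.* Suppose the gap to the right of $B$ has length $h$, and let $B'$ be the block across that gap. The point contributed by $B$ lies in $[\mathbf u_i-|J_B|,\mathbf u_i]$.

Let $q'$ be the largest point contributed by $B'$. If $B'$ is closed, $q'$ lies in its hull. If $B'$ is open, $q'$ is at least the largest entry of $B'$, and exceeds it by at most $h_{B'}\le h$, by Lemma B.2. Since $\mathbf u_i$ lies in the hull of $B$,
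$$0\le q'-\mathbf u_i\le\operatorname{diam}(B\cup B')+h.$$
If $B$ or $B'$ is a pair, its inner gap is low and so has length at most $2h$. Cells have diameter less than $1\le h$. Therefore
$$\operatorname{diam}(B\cup B')\le\begin{cases}4h&\text{if $B$ is a single cell,}\\6h&\text{if $B$ is a pair.}\end{cases}\tag{4}$$
If the shorter gap is on the left, the same bounds hold with the smallest point contributed by the left neighbor.

So the closed state contributes at most $5r|J_B|h$ for a single cell and $7r|J_B|h$ for a pair. By narrowness and (3), this is at most $20$ for a narrow block, $5$ for a wide cell, and $7$ for a pair.

*Open state.* Here $\mathbf u_i$ lies between the two points contributed by $B$. For a wide cell, Lemma B.2 bounds the contribution by
$$(1-r)\cdot\tfrac14\Big(1+2\sqrt{\tfrac r{1-r}}\Big)^2=\Big(\tfrac12\sqrt{1-r}+\sqrt r\Big)^2\le\tfrac54.$$

Now let $B$ be a pair with inner gap of length $g$ and hull $[a,b]$, and let $i$ lie in cell $c$. The map $w_i\mapsto\mathbf u_i$ is nondecreasing and $\frac1{1-r}$-Lipschitz on $B$. Also $g\le2M_c$, because the gap is low, and so $\omega_cg\le8$. The contribution is at most
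$$\frac{(w_i-a)(b-w_i)}{1-r}\le2\omega_c(g+1)\le18.$$

The totals are at most $20$, $25/4$ and $25$ for the three kinds of block. ∎

*Proof of Theorem 3.3(a).* By Lemmas B.1 and B.3, Algorithm 1 is an $s$-scheme. By (2), its $\mathsf{DV}$ is at most $2+25=27$. ∎

## C A Lower Bound for All Schemes

We prove Theorem 3.3(b), again with $v=1$. Since $T(w)>s\ge2$, the vector $w$ is nontrivial. Put $\delta=1/400$, and fix any $\widehat{\mathbf w}$ with mean $w$ and $\mathsf{DV}(\widehat{\mathbf w})\le\delta$.

Partition $\mathbb R$ into regions $V_1,\dots,V_k$ by nearest anchor, breaking ties to the left. Let $N_j$ be the number of distinct values of $\widehat{\mathbf w}$ in $V_j$. It suffices to show that $\sum_j\mathbb EN_j\ge T(w)$.

Chebyshev's inequality, applied to a coordinate with $w_i=a_j$, gives
$$\Pr[N_j=0]\le4\delta/M_j^2.\tag{5}$$

### C.1 One Value Forces Clipping

**Lemma C.1.** *Let $B\subseteq[d]$ have hull $[a,b]$, and let $D\ge b-a$ be positive. Let $A$ be an event of probability $p>0$ on which $\widehat{\mathbf w}$ has at most one distinct value in $I=(a-D,b+D)$. Then*
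$$p\,\Phi_B\!\Big(\frac{6\delta}{pD}\Big)\le\delta(1-p).$$

*Proof.* On $A$, let $\mathbf q$ be the value in $I$, or $a$ if there is none. Fix $i\in B$ and put $Z=|\widehat{\mathbf w}_i-w_i|$. On $A$, either $\widehat{\mathbf w}_i=\mathbf q$ or $\widehat{\mathbf w}_i\notin I$. In the second case $Z\ge D$, and
$$|\widehat{\mathbf w}_i-\mathbf q|\le Z+2D\le3Z^2/D.$$
Let $\mu=\mathbb E[\widehat{\mathbf w}\mid A]$. Since $\mathbb EZ^2\le\delta$, every $\mu_i$ with $i\in B$ is within $3\delta/(pD)$ of $\mathbb E[\mathbf q\mid A]$. Hence
$$\Phi_B(6\delta/(pD))\le\|\mu-w\|_2^2.$$
For every unit vector $x$,
$$p\langle\mu-w,x\rangle=\operatorname{Cov}(1_A,\langle\widehat{\mathbf w},x\rangle)\le\sqrt{p(1-p)\delta}.$$
Thus $p\|\mu-w\|_2^2\le\delta(1-p)$. ∎

### C.2 Wide Cells Have a Surplus

**Lemma C.2.** *If cell $j$ is wide, then $\mathbb EN_j\ge2-\rho(C_j,M_j)+1/M_j^2$.*

*Proof.* Write $M=M_j$, $\Phi=\Phi_{C_j}$, $\rho=\rho(C_j,M)$ and $p=\Pr[N_j\le1]$. Wideness gives $M>4$. With $D=M/4$, the interval $I$ of Lemma C.1 lies in $V_j$. So if $p>0$,
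$$p\,\Phi\big(24\delta/(pM)\big)\le\delta(1-p).\tag{6}$$
We claim that $\rho-p\ge2/M^2$.

Suppose first that $p\le1/4$. If $p>0$, then (6) and $24\delta\le1/2$ give
$$2p\,\Phi(1/(2pM))\le2\delta\le1-2p.$$
By Lemma A.1(1), $\rho\ge2p$, which also holds if $p=0$. Lemma A.1(2) gives $\rho\ge1/M$. Hence $\rho-p\ge\rho/2\ge1/(2M)\ge2/M^2$.

Suppose next that $p>1/4$, and put $\varphi=\Phi(1/M)$. Since $96\delta\le1$, (6) gives $\varphi\le4\delta(1-p)\le(1-p)/2$. The root $t$ in Definition 3.1 is at least $1/M$, so $\rho\ge1/(1+\varphi)\ge1-\varphi$. Therefore $\rho-p\ge\varphi$. By Lemma A.1(3) and wideness, $\varphi\ge9/(2M^2)$.

This proves the claim. Using (5),
$$\mathbb EN_j\ge2-p-\Pr[N_j=0]\ge2-\rho+(2-4\delta)/M^2.\qquad∎$$

### C.3 Narrow Cells Have a Small Deficit

Assign each narrow cell $c$ to one bordering gap of length $M_c$. The *deficit* of gap $j$ is
$$f_j=\sum_{c\text{ assigned to }j}(1-\mathbb EN_c).$$
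Put $H_j=\max\{g_j,G_j\}$. Then
$$f_j\le\frac{8\delta}{g_j^2}\ \text{ for every gap},\qquad\sigma_j\ge\frac1{2g_jH_j}\ \text{ for every candidate}.\tag{7}$$
The first bound follows from (5). The second follows from Lemma A.1(2), since $\operatorname{diam}(C_j\cup C_{j+1})\le2g_j$.

**Lemma C.3.** *Every candidate $j$ has $f_j\le128\,\delta\sigma_j$.*

*Proof.* If $G_j<8g_j$, this is immediate from (7).

Otherwise both cells of $B=C_j\cup C_{j+1}$ are assigned to gap $j$. Let $p=\Pr[N_j+N_{j+1}\le1]$. Then $f_j\le2p$, so we may assume $p>0$. On this event one of the two counts is zero, so (5) gives $p\le8\delta/g_j^2$.

Apply Lemma C.1 with $D=G_j/4\ge2g_j\ge\operatorname{diam}B$. The interval $I$ lies in $V_j\cup V_{j+1}$, since $1+G_j/4\le G_j/2$. With $r=p/(24\delta)\le1/(3g_j^2)$, the lemma gives
$$r\,\Phi_B(1/(rG_j))\le1/24\le1-r.$$
By Lemma A.1(1), $r\le\sigma_j$. Hence $f_j\le2p\le48\delta\sigma_j$. ∎

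### C.4 Proving Theorem 3.3(b)

We move every deficit to a low gap. From a gap $i$ that is not low, step to a neighboring gap of length $G_i<g_i/2$, and repeat until a low gap is reached. Lengths more than halve at each step, so the walk never turns back and must end.

If the walk from $i$ ends at $j\ne i$, the last gap before $j$ has length at least $H_j$. Thus $g_i\ge2^{|i-j|-1}H_j$. By (7), the total deficit $F_j$ collected at a low gap $j$, including its own, satisfies
$$F_j\le f_j+2\sum_{n\ge0}\frac{8\delta}{4^nH_j^2}\le f_j+\frac{22\delta}{H_j^2}.$$

There are two cases.

1. If $j$ is a candidate, then (7) gives $1/H_j^2\le2\sigma_j$. With Lemma C.3, we get $F_j\le172\,\delta\sigma_j\le\sigma_j/2$.
2. Otherwise $j$ borders a wide cell $c$, and $F_j\le30\delta/g_j^2\le1/(2M_c^2)$.

Each wide cell borders at most two gaps, so the surpluses in Lemma C.2 cover all deficits of the second kind. Consequently,
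$$\sum_j\mathbb EN_j\ \ge\ \#\{\text{narrow cells}\}+\sum_{c\text{ wide}}\big(2-\rho(C_c,M_c)\big)-\frac12\sum_{j\text{ candidate}}\sigma_j .$$
The count $T(w)$ is the same expression with $\sum_{j\in\mathcal P}\sigma_j$ subtracted in place of the last term. By the choice of $\mathcal P$, the right side is at least $T(w)>s$. This proves (b).

For the final statement of the theorem, apply (b) to every $v<v^*$, and apply (a) to values $v\to v^*$ with $T(w/\sqrt v)\le s$. ∎

## D Finding the Scale

If $w$ has at most $s$ distinct entries, it is stored exactly. Otherwise, let $\gamma_1\ge\dots\ge\gamma_{d-1}$ be the *spacings* $w_{i+1}-w_i$ in decreasing order, and put $\Gamma=\gamma_{s-1}\gamma_s>0$.

**Lemma D.1.** $\Gamma/(12d)\le\mathsf{RDV}(w,s)\le d^3\Gamma$.

*Proof.* For the upper bound, write $w=w_1\mathbf 1+\sum_j\gamma_j\chi_j$, where $\chi_j$ is the indicator vector of the coordinates after spacing $j$. Let $S=\sum_{j\ge s-1}\gamma_j$. Replace the terms with $j\ge s-1$ by the single term $S\chi_\kappa$, where $\Pr[\kappa=j]=\gamma_j/S$.

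The result is unbiased. It has at most $s-1$ jumps, so it is an $s$-scheme. Its $\mathsf{DV}$ is at most its total variance, which is at most
$$S^2\,\mathbb E\|\chi_\kappa-\chi_{s-1}\|_2^2\le dS(S-\gamma_{s-1})\le d^3\Gamma.$$

For the lower bound, cut $w$ at its $s$ largest spacings and choose one coordinate from each of the $s+1$ groups. Include the two coordinates $i,i+1$ that form the spacing $\gamma_s$. Every other pair of chosen entries differs by at least $\gamma_{s-1}$.

Consider an $s$-scheme with $\mathsf{DV}=v$, and put $X=\widehat{\mathbf w}_{i+1}-\widehat{\mathbf w}_i$. Two chosen coordinates always receive the same value. If all chosen coordinates have error less than $\gamma_{s-1}/2$, these two must be $i$ and $i+1$. Hence $\Pr[X\ne0]\le4dv/\gamma_{s-1}^2$. By Cauchy–Schwarz,
$$\gamma_s^2=(\mathbb EX)^2\le\mathbb E[X^2]\Pr[X\ne0]\le(\gamma_s^2+2v)\cdot\frac{4dv}{\gamma_{s-1}^2}.$$
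So $\Gamma^2\le4dv(\Gamma+2v)$. Either $v>\Gamma$, or this inequality gives $v\ge\Gamma/(12d)$. ∎

*Proof of Theorem 3.4.* Say that $v$ is *accepted* if $T(w/\sqrt v)\le s$, and *rejected* otherwise. Consider the scales $v_n=2^n\Gamma/(400d)$. By Theorem 3.3 and Lemma D.1, $v_0$ is rejected and every $v_n>400d^3\Gamma$ is accepted.

Binary search on $n$, keeping a rejected lower end and an accepted upper end. This does not require monotonicity, and it finds an accepted $v$ such that $v/2$ is rejected. By Theorem 3.3(b),
$$v\le800\,\mathsf{RDV}(w,s).\tag{8}$$
Run the scheme of Appendix B on $w/\sqrt v$ and rescale. Its $\mathsf{DV}$ is at most $27v\le21600\,\mathsf{RDV}(w,s)$.

**Runtime.** Sorting the entries and spacings takes $O(d\log d)$ time. There are $O(\log d)$ scales, so the search evaluates $T$ a total of $O(\log\log d)$ times. Each evaluation takes $O(d)$ time by Lemma A.1(4), as each cell borders at most two candidates. Algorithm 1 takes $O(d\log s)$ time. ∎

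## E Fixed Quantization Sets

*Proof of Theorem 3.5(a).* Assume $w$ has more than $s$ distinct entries, since otherwise both sides vanish. Take an accepted $v$ satisfying (8), and rescale so that $v=1$. It suffices to find a set of at most $2s-2$ points with all variances at most $16$. For trivial $w$, the set $\{w_1,w_d\}$ works.

Otherwise, let each narrow block contribute the same point as in Algorithm 1, and let every other block contribute both ends of its hull. The variances are at most $16$ in a narrow block, by (4). They are at most $1/4$ in a wide cell, and at most $\omega_c(g+1)\le9$ in a pair.

If all blocks are narrow, we have used $T(w)\le s\le2s-2$ points. If not, the number of blocks is strictly less than $T(w)\le s$, so we have used at most $2(s-1)$ points. ∎

*Proof of Theorem 3.5(b).* Let $w$ have entries $j$ and $j+\varepsilon$ for $j=0,\dots,s-2$, where $\varepsilon<1/4$. Then $\gamma_{s-1}=\gamma_s=\varepsilon$, so $\mathsf{RDV}(w,s)\le d^3\varepsilon^2$ by Lemma D.1.

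If $Q$ covers $w$ and $|Q|\le2s-3$, then one of the $s-1$ intervals $(j-\frac12,j+\frac12)$ contains at most one point of $Q$. One of the entries $j$ and $j+\varepsilon$ is then at distance at least $\varepsilon/2$ from $Q$. One of that entry's two rounding targets lies outside the interval, at distance at least $1/4$. Hence $\mathsf{MDV}(w,2s-3)\ge\varepsilon/8$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.5(c).* Fix a $2$-scheme and an index $1<i<d$. Put $X=\widehat{\mathbf w}_i-\widehat{\mathbf w}_1$ and $Y=\widehat{\mathbf w}_d-\widehat{\mathbf w}_i$. Two of the three values coincide, so $XY\le0$. Therefore
$$6\,\mathsf{DV}(\widehat{\mathbf w})\ge\operatorname{Var}[X-Y]\ge-4\operatorname{Cov}(X,Y)\ge4(w_i-w_1)(w_d-w_i).$$
The maximum of the right side over $i$ is $4\,\mathsf{MDV}(w,2)$.

For $w=(-1,0,1)$ we have $\mathsf{MDV}(w,2)=1$. A fair choice between $w\pm\frac13(1,-2,1)$ is a $2$-scheme with $\mathsf{DV}=2/3$. ∎

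## F The Hardest Input Distribution

If $Q$ covers $u$, clamping $Q$ to $[\min u,\max u]$ increases no variance. So we may restrict attention to tuples $\min u=q_1\le\dots\le q_s=\max u$. For these,
$$\mathsf{VarSSQ}(u_i,Q)=\max_{j<s}\,(u_i-q_j)(q_{j+1}-u_i),$$
which is jointly continuous. The relative positions of the $q_j$ in $[\min u,\max u]$ range over a fixed compact set. Hence $\mathsf{ADV}_{\mathcal X}(u,s)$ is continuous in $u$.

*Proof of Theorem 3.6(a).* By (1), a conditionally unbiased scheme has
$$\mathsf{DV}\ge\max_i\mathbb E[\mathsf{VarSSQ}(w_i,\mathbf Q)].$$
By (2), standard stochastic quantization attains this bound. The vectors $(\mathsf{VarSSQ}(w_i,Q))_i$ form a compact subset of $\mathbb R^d$. The minimax theorem, applied to its convex hull and the probability simplex, gives
$$\min_{\text{law of }\mathbf Q}\max_i\mathbb E[\mathsf{VarSSQ}(w_i,\mathbf Q)]=\max_\lambda\min_Q\sum_i\lambda_i\mathsf{VarSSQ}(w_i,Q)=\mathsf{HDV}(w,s).\qquad∎$$

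*Proof of Theorem 3.6(b).* Using the optimal random set from (a) for $w^{(m)}$ shows that $\mathsf{RDV}(w^{(m)},s)\le\mathsf{HDV}(w,s)$.

Conversely, take an $s$-scheme for $w^{(m)}$ with $\mathsf{DV}=v_m\le\mathsf{RDV}(w^{(m)},s)+1/m$, and let $\mathbf Q$ be its set of values. Let $\mathbf u_i$ be the average of the $m$ quantized copies of $w_i$. Then $\mathbb E(\mathbf u_i-w_i)^2\le v_m/m$, so $\mathbf u\to w$ in probability.

The average squared error of these copies is at least their empirical variance. By (1), that is at least $\mathsf{VarSSQ}(\mathbf u_i,\mathbf Q)$. Weighting by $\lambda_i$ and taking expectations gives
$$v_m\ge\mathbb E[\mathsf{ADV}_{\mathcal X}(\mathbf u,s)]$$
for every $\mathcal X$ on unit vectors. By continuity and Fatou's lemma, $\liminf v_m\ge\mathsf{ADV}_{\mathcal X}(w,s)$. Maximize over $\mathcal X$. ∎

*Proof of Theorem 3.6(c).* The first inequality holds because an average is at most a maximum.

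**A hard distribution.** Let $0<v<\mathsf{MDV}(w,s)$. Run the greedy rule of [WS26]: set $q_1=w_1$ and, while $q_j<w_d$,
$$q_{j+1}=\min_{i:\,w_i>q_j}\Big(w_i+\frac v{w_i-q_j}\Big).$$
Let $z_j$ be an entry attaining this minimum. Every entry in $[q_j,q_{j+1}]$ has variance at most $v$ when rounded to these two points. Since $v<\mathsf{MDV}(w,s)$, the first $s$ points cannot reach $w_d$. With $z_0=w_1$ and $z_s=w_d$, we obtain
$$z_0=q_1<z_1<q_2<\dots<z_{s-1}<q_s<z_s .$$

For $1\le j\le s$, put $\beta_j=z_j-z_{j-1}$ and $\theta_j=(z_j-q_j)/\beta_j\in[0,1]$. The identity $(z_j-q_j)(q_{j+1}-z_j)=v$ becomes
$$\frac v{\beta_j\beta_{j+1}}=\theta_j(1-\theta_{j+1}),\qquad1\le j<s.\tag{9}$$
Sequences of this form are the chain sequences of [Wal48].

The sum of the right sides of (9) is multilinear in $\theta$, so its maximum is attained on $\{0,1\}^s$. There it counts occurrences of the pattern $1,0$, which are disjoint. Hence
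$$\Lambda\triangleq\sum_{j=1}^{s-1}\frac1{\beta_j\beta_{j+1}}\le\frac{\lfloor s/2\rfloor}{v}.$$
For $1\le j<s$, let $\mathcal X$ choose the basis vector of a coordinate equal to $z_j$ with probability $1/(\Lambda\beta_j\beta_{j+1})$.

Some optimal $Q$ for $\mathcal X$ lies in $\{z_0,\dots,z_s\}$, by the following argument from [WS26]. The cost is affine in the position of any other point of $Q$ until that point meets some $z_j$ or another point of $Q$. So the point can be moved to one of these positions without increasing the cost, and we repeat.

Such a $Q$ contains $z_0$ and $z_s$, so it omits some $z_j$ with $1\le j<s$. That entry has variance at least $\beta_j\beta_{j+1}$. Thus
$$\mathsf{HDV}(w,s)\ge1/\Lambda\ge v/\lfloor s/2\rfloor.$$
Letting $v\uparrow\mathsf{MDV}(w,s)$ proves the second inequality.

**Sharpness.** Take $\theta_1=1$ and $\theta_s=0$. Choose $\theta_2,\dots,\theta_{s-1}\in(0,1)$ close to $1$ at odd indices and close to $0$ at even indices. Set $\beta_1=1$, and define the other $\beta_j$ by (9) with $v=1$. Then $\Lambda$ can be made arbitrarily close to $\lfloor s/2\rfloor$.

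Let $w=(z_0,\dots,z_s)$ have spacings $\beta_j$, and put $q_j=z_j-\theta_j\beta_j$. Then $q_1=z_0$ and $q_s=z_s$. For $j<s$ we have $q_j<z_j<q_{j+1}$ and $(z_j-q_j)(q_{j+1}-z_j)=1$.

Suppose $q_1'\le\dots\le q_s'$ covers $w$ with all variances less than $1$. Then $q_1'\le q_1$. Moreover, $q_j'\le q_j$ implies $q_{j+1}'<q_{j+1}$, since otherwise $z_j$ has variance at least $1$. By induction $q_s'<z_s$, which contradicts covering. Hence $\mathsf{MDV}(w,s)\ge1$.

Finally, let $\mathbf Q$ contain all entries but one, omitting $z_j$ with probability $1/(\Lambda\beta_j\beta_{j+1})$ for $1\le j<s$. Every coordinate then has expected variance at most $1/\Lambda$. By (a), $\mathsf{HDV}(w,s)\le1/\Lambda$, and so $\mathsf{MDV}(w,s)/\mathsf{HDV}(w,s)\ge\Lambda$. ∎
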